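# The Price of Reconnaissance: Exact Worst-Case Reward When Safety Is Settled before the Reward Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reconnaissance and planning (RP) algorithm of Maeda et al. splits a constrained MDP in two. A first stage, which never sees the reward, restricts the agent so that all of its policies are safe. A second stage maximizes reward under that restriction. We determine the worst-case cost of this split. The setting is a known finite MDP with horizon $T$, returns in $[0,1]$, and one constraint on expected danger that leaves positive slack. The expectation includes any coins tossed by the first stage. Given a target $v$, we ask what return can be guaranteed on every task whose constrained optimum is at least $v$.

A deterministic action mask, such as that of RP, guarantees nothing. The best random mask guarantees exactly $v^2/(2T)$, and the best random mask with memory exactly $v^2/2$. We also find the exact value for general shields, which may hide their coins, override actions and receive fixed-length messages from the planner. It is at most $(1+1/T)v^2/2$. All of these values hold for ordinary additive rewards. Finally, one visible bit of memory guarantees $v^2/e$. This is optimal for one bit as $T\to\infty$ if returns may depend on the whole trajectory. All of our optimal constructions need only the optimal threat function.

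**Keywords:** constrained MDPs · threat function · shielding · minimax guarantees

## 1 Introduction

A constrained Markov decision process (CMDP) asks for a policy that earns as much as possible while keeping its expected danger small. If $D^*$ is the least expected danger of any policy and $c>0$ is the slack, the problem is

$$\mathrm{OPT}_c(R)=\max_\pi\ \mathbb E^\pi[R(h)]\quad\text{s.t.}\quad \mathbb E^\pi[D(h)]\le D^*+c. \tag{1}$$

Here $R(h)$ and $D(h)$ are the return and the cumulative danger of the trajectory $h$.

Maeda et al. [1] replace (1) by two unconstrained problems. Their reconnaissance MDP (R-MDP) produces a threat function, which is thresholded to give a set of secure actions. Their planning MDP (P-MDP) maximizes reward over those actions. Every policy of the P-MDP is safe, and one reconnaissance serves all rewards. They note that the result may be suboptimal for (1), but do not bound the loss.

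This raises a question about the decomposition itself. *How much reward must be lost by settling safety first, and could anything more elaborate than a threat function reduce the loss?* Heck et al. [3] recently showed that a safe shield cannot always admit every safe policy. We determine the size of the loss exactly. Our results are worst cases over finite environments, with returns in $[0,1]$.

1. For four classes of randomized restrictions, the best guarantee is one explicit function with one class-dependent constant (Theorem 1). The constant is $T$ for masks, $T/2$ for memoryless vetoes, $1$ for masks with memory, and $T/(T+1)$ for general shields with fixed-length messages.
2. Each optimum is attained by adding a uniformly random allowance to RP. Knowledge of the model beyond the optimal threat function does not improve the guarantee.
3. One visible bit of memory removes the dependence on the horizon. For trajectory-dependent returns and $T\to\infty$, we find the exact optimum for one bit (Theorem 2).

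Section 2 fixes notation and Section 3 states the theorems. Section 4 gives the algorithms, and Section 5 the environments that show them to be optimal. Sections 6 and 7 discuss earlier work and conclude. The proofs are in the Appendix.

## 2 Background

An *environment* consists of finite sets $S$ and $A$, a transition law, an initial law, a horizon $T\ge1$, and dangers $d_t(s,a)\ge0$. Discount factors can be absorbed into the time index. For a trajectory $h=(s_0,a_0,\dots,s_{T-1},a_{T-1})$, put $D(h)=\sum_t d_t(s_t,a_t)$.

A *return* is any function $R$ from possible trajectories to $[0,1]$. It is *additive* if $R(h)=\sum_t r_t(s_t,a_t)$ with $r_t\ge0$. Policies may be randomized and history-dependent. We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$.

Solving the R-MDP gives the optimal action-threat and state-threat functions:

$$\mathcal T_t(s,a)=d_t(s,a)+\mathbb E[\mathcal D_{t+1}(s')\mid s,a],\qquad \mathcal D_t(s)=\min_a\mathcal T_t(s,a),\qquad \mathcal D_T=0.$$

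Thus $D^*=\mathbb E\,\mathcal D_0(s_0)$. Define the *excess threat* of an action and of a trajectory by

$$\Delta_t(s,a)=\mathcal T_t(s,a)-\mathcal D_t(s)\ge0,\qquad U(h)=\sum_t\Delta_t(s_t,a_t).$$

For each $(t,s)$, fix a *greedy* action, meaning one with zero excess. Taking expectations and telescoping gives the performance difference identity [13]. However the actions are chosen,

$$\mathbb E[D(h)]=D^*+\mathbb E[U(h)]. \tag{2}$$

## 3 Theory

We first describe the most general output of reconnaissance that we consider. Fix an integer $K\ge1$.

**Definition 1 (Shield).** Before the episode, the agent sends a message in $[K]$. Each step then has four parts:

1. The state is revealed.
2. The shield makes an announcement from a finite set of its own choosing.
3. The agent sends a proposed action and a message in $[K]$.
4. The shield selects the action that is executed.

All moves are public. Each party draws its moves from laws that depend on the public record. Private coins add nothing, since each move can be replaced by its conditional law given that record.

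A shield $\sigma$ is *$b$-safe* if $\mathbb E[D]\le D^*+b$ for every agent. Its *planning value* $V(\sigma,R)$ is the maximum of $\mathbb E[R]$ over agents.

**Definition 2 (Restricted shields).** The following shields ignore messages. Each may draw a finite-valued random seed at the start of an episode, and it shows the seed to the agent.

- A *mask* lets the agent choose from a nonempty action set determined by the seed, $t$ and $s_t$.
- A *history mask* lets that set depend also on the trajectory so far.
- A *veto* draws the executed action from a law determined by the seed, $t$, $s_t$ and the proposal.
- A *one-bit shield* keeps a bit that the agent can see. The initial bit depends on the seed and $s_0$. The executed action and the next bit are drawn jointly from a law determined by the seed, $t$, $s_t$, the current bit and the proposal.

A mask or history mask without a seed is *deterministic*. In particular, RP produces a deterministic mask, whichever baseline policy and thresholds are fixed in advance.

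**Definition 3 (Guarantee).** For $b,c>0$, $v\in(0,1]$ and a class $\mathcal C$ of shields, let

$$\Gamma_{\mathcal C}=\inf_{\text{environments of horizon }T}\ \ \sup_{\sigma\in\mathcal C,\ b\text{-safe}}\ \ \inf_{R:\ \mathrm{OPT}_c(R)\ge v}V(\sigma,R).$$

The shield may therefore depend on the whole environment and on $b,c,v$, but not on $R$. The case $b=c$ corresponds to solving (1) itself. Put $\kappa=c/b$.

The answer is expressed through the Huber function

$$L(v,x)=\begin{cases}v-x/2,&x\le v,\\ v^2/(2x),&x\ge v.\end{cases}$$

It has two elementary representations:

$$L(v,x)=\max_{0\le p\le1}\Big(pv-\frac{p^2x}{2}\Big)=\min_{0\le q\le v}\Big(v-q+\frac{q^2}{2x}\Big). \tag{3}$$

**Theorem 1.** *For all $T,K\ge1$, $b,c>0$ and $v\in(0,1]$, we have $\Gamma_{\mathcal C}=L(v,\theta\kappa)$, where $\theta$ is as follows.*

| Class $\mathcal C$ | $\theta$ | Guarantee when $b=c$ |
|---|---|---|
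| masks | $T$ | $v^2/(2T)$ |
| vetoes | $T/2$ | $v^2/T$ if $T\ge2$ |
| history masks | $1$ | $v^2/2$ |
| all shields | $T/(T+1)$ | $L\big(v,\tfrac{T}{T+1}\big)\le\big(1+\tfrac1T\big)\tfrac{v^2}{2}$ |

*Deterministic masks have guarantee $(v-T\kappa)_+$, and deterministic history masks have guarantee $(v-\kappa)_+$. All six values are unchanged if only additive returns are allowed.*

For example, suppose the loss must be at most $\varepsilon\le1/2$ on every task. Deterministic masks need slack $b=Tc/\varepsilon$ in the worst case. Random history masks need only $b=c/(2\varepsilon)$. General shields can save a further factor of $1+1/T$, and no more.

The gap between the first two rows and the last two is due to memory. A single bit closes all but a constant factor of it. Let

$$\Psi(v,\kappa)=\max_{0\le p\le1}pv\,e^{-p\kappa/v}=\begin{cases}ve^{-\kappa/v},&\kappa\le v,\\ v^2/(e\kappa),&\kappa\ge v.\end{cases}$$

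**Theorem 2.** *Let $b,c>0$ and $v\in(0,1]$. One-bit shields have guarantee at least $\Psi(v,\kappa)$ at every horizon. When non-additive returns are allowed, as in Definition 3, their guarantee converges to $\Psi(v,\kappa)$ as $T\to\infty$.*

The values in Theorem 1 also govern rare accidents. In a *crash environment*, $d_t(s,a)$ is the probability of entering an absorbing crash state that has no further danger. Then $\mathbb E[D]$ is the crash probability.

**Corollary 1.** *Fix $T$, $K$, $\kappa$ and $v\in(0,1)$, and restrict Definition 3 to crash environments. As $b\to0$ with $c=\kappa b$, the six guarantees converge to the values in Theorem 1.*

## 4 Reconnaissance and Planning with a Random Allowance

### 4.1 The randomized RP algorithm

**Algorithm 1 (Randomized RP).**

1. Solve the R-MDP to obtain $\Delta$ and the greedy actions.
2. Choose $p\in(0,1]$ and set $\Lambda=2b/(\theta p)$.
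3. For each episode, draw an allowance $B$. With probability $p$ it is uniform on $[0,\Lambda]$, and otherwise it is $0$.
4. Solve the P-MDP defined by one of the rules below.

In the rules, $u$ is the total excess of the actions executed so far, and $\Delta$ is the excess of the action under consideration.

- **Mask** ($\theta=T$). Allow the actions with $\Delta\le B$.
- **Veto** ($\theta=T/2$). If $B>0$, execute the proposal with probability $(1-\Delta/\Lambda)_+$. In all other cases execute the greedy action.
- **History mask** ($\theta=1$). Allow the greedy action and the actions with $u+\Delta\le B$.
- **Hidden allowance** ($\theta=T/(T+1)$). Keep $B$ secret. Execute proposals until one has $u+\Delta>B$. From that step on, execute only greedy actions.

The first and third rules produce only finitely many masks, so the mask itself can serve as the seed. The veto's seed is $\mathbf 1\{B>0\}$. The last rule fits Definition 1: until its first refusal, it accepts with probability $\Pr(B\ge u+\Delta)/\Pr(B\ge u)$. For additive returns, each P-MDP is an ordinary MDP whose state is extended by at most the seed, $u$ and a flag.

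**Proposition 1.** *Each rule is $b$-safe for every $p\in(0,1]$. For every return $R$ and every policy $\pi$, it satisfies*

$$V(\sigma,R)\ge p\,\mathbb E^\pi[R-U/\Lambda]. \tag{4}$$

By (2), an optimal policy for (1) has $\mathbb E^\pi U\le c$. Hence

$$V(\sigma,R)\ge p\,\mathrm{OPT}_c(R)-p^2\theta\kappa/2.$$

Taking $p=\min\{1,v/(\theta\kappa)\}$ gives $\Gamma_{\mathcal C}\ge L(v,\theta\kappa)$. Every $p$ is safe, so a planner who does not know a suitable target $v$ can tune $p$ without repeating the reconnaissance.

### 4.2 A one-bit fuse

Put $\Lambda=b/p$. The bit starts *open* with probability $p$ and *closed* otherwise. While it is open, a proposal is executed with probability $e^{-\Delta/\Lambda}$. On a refusal, the greedy action is executed and the bit closes for the rest of the episode. While it is closed, only greedy actions are executed. Appendix A shows that this shield attains $\Psi$.

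### 4.3 Heuristic baselines

Suppose the R-MDP is not solved exactly, and we only have functions with $Q_T=0$ and

$$Q_t(s,a)\ge d_t(s,a)+\mathbb E\big[\min_{a'}Q_{t+1}(s',a')\mid s,a\big].$$

The threat function of any Markov baseline qualifies. So does the sum of sub-threats in the approximate RP algorithm, under the assumptions of [1, Theorem 3].

Compute $\Delta$, $U$ and the greedy actions from $Q$. Then (2) holds as an upper bound, with $\mathbb E\min_aQ_0(s_0,a)$ in place of $D^*$. All of the shields above keep the expected danger within $b$ of this quantity, and (4) still holds. We claim optimality only for the exact threat function.

## 5 Hard Environments

Two families of environments give the matching upper bounds. Both have $D^*=0$.

### 5.1 The menu

In $\mathrm{Menu}(n,m,\tau,\epsilon)$, the initial state is uniform on $[n]$ and never changes. The actions are $0,\dots,m$. Action $j$ has danger $j\epsilon$ at times $t<\tau$ and no danger afterwards.

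The reward asks for one particular action level at one particular time in each state. A memoryless shield does not know which time matters. It must spread its slack over all times, because an agent could use them all.

### 5.2 The ladder

The menu does not give the sharp bound for general shields, since the planner could report which action it needs. In $\mathrm{Ladder}(n,\epsilon)$, the planner learns what it needs only gradually.

Labels $\ell_0,\dots,\ell_{T-1}$ are independent and uniform on $[n]$, and $\ell_t$ is revealed at time $t$. The actions are *climb* and *stop*. The state at time $t$ consists of $\ell_0$, $\ell_t$, and a flag that is up if all earlier actions were climbs. Climbing with the flag up has danger $\epsilon$, and nothing else has danger. Thus $D=\epsilon N$, where $N$ is the number of climbs before the first stop.

The reward pays for stopping at certain labels. Short messages cannot describe this set of labels. A planner still waiting for a paying label is therefore almost indistinguishable from an agent that means to climb forever.

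## 6 Related Work

### 6.1 Masks and shields

Shields were introduced into reinforcement learning by Alshiekh et al. [2]. Dräger et al. [5] study the synthesis of permissive controllers, including randomized ones. Wagener et al. [4] threshold the danger advantage, which is our $\Delta$ for the optimal baseline. They bound the reward loss in terms of the probability that the optimal policy is overridden.

The closest negative result is that of Heck et al. [3, Theorem 3], who exhibit an MDP in which no safe shield admits every safe policy. Theorem 1 replaces this qualitative obstruction with exact minimax values at every horizon and every ratio of slacks.

Hamel-De le Court and coauthors [6, 7] obtain shields that preserve optimality. Their agent assigns a real-valued budget to every possible successor state, which lies outside Definition 1. Appendix C shows that long messages are unavoidable. At a fixed horizon, with $n$ successors, our upper bound persists as $n\to\infty$ whenever $\ln K=o(n)$. Shields built from unbounded logs of the agent's behavior, as in [3], also lie outside our model.

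### 6.2 Budgets and randomization

Budget augmentation is used in Sauté RL [9]. Charging a budget by the advantage of the safest critic, as our history mask does, appears in ProSh [8], whose optimality theorem concerns deterministic environments. The fuse resembles the random terminations of Chane-Sane et al. [10].

The uniform allowance with an atom at zero, and the function $L(1,\cdot)$, come from the General Lotto game [11, 12]. A one-step mask essentially plays that game. The information inequality in Appendix C is the standard one for random access codes [14]. To our knowledge, the reduction from reward-free safety, the four constants $\theta$, the bound against interactive shields and the one-bit optimum are new.

## 7 Conclusion

Settling safety before the reward has an exact worst-case price. With equal slacks, long horizons and fixed-length messages, a constrained optimum of $v$ can be turned into $v^2/2$ and no more. The threat function of Maeda et al. contains all the information needed to reach this limit, once RP is given randomness and memory.

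These are worst-case statements, and a particular environment may permit much more. We have not determined the one-bit optimum for additive returns. For $b=c$ and long horizons, it lies asymptotically between $v^2/e$ and $v^2/2$. The exact values for larger finite memories also remain open.

# Appendix

## A Proof of Proposition 1 and the Lower Bounds on $\Gamma$

**Safety.** By (2), it suffices to show $\mathbb EU\le\theta p\Lambda/2=b$ for every agent. Note that $\mathbb EB=p\Lambda/2$.

The mask gives $U\le TB$, and the history mask gives $U\le B$. Under the veto with $B>0$, the conditional expected excess of a step is $\Delta(1-\Delta/\Lambda)_+\le\Lambda/4$. Hence $\mathbb EU\le pT\Lambda/4$.

For the hidden allowance, couple the real run with a virtual run in which every proposal is executed. The virtual run is independent of $B$, and the two runs agree until the first refusal. Let $u_t$ be the total excess of the first $t$ virtual actions, with $u_0=0$. The real excess is

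$$\sum_{t=1}^T(u_t-u_{t-1})\mathbf 1\{u_t\le B\}.$$

Let $j$ be the last index with $u_j\le\Lambda$. The points $u_1/\Lambda,\dots,u_j/\Lambda$ cut $[0,1]$ into pieces of lengths $\alpha_1,\dots,\alpha_{j+1}$. Averaging the real excess over $B$ gives

$$p\Lambda\sum_{t<t'}\alpha_t\alpha_{t'}=\frac{p\Lambda}2\Big(1-\sum_t\alpha_t^2\Big)\le\frac{p\Lambda}{2}\cdot\frac{T}{T+1}.$$

The last step is Cauchy–Schwarz with at most $T+1$ pieces.

**Reward.** Let the agent follow $\pi$ until an action is disallowed or refused. A trajectory $h$ is completed without a refusal with probability $\Pr^\pi(h)g(h)$, where

- $g(h)=\Pr(B\ge\max_t\Delta_t)$ for the mask;
- $g(h)=p\prod_t(1-\Delta_t/\Lambda)_+$ for the veto;
- $g(h)=\Pr(B\ge U(h))$ for the other two rules.

In every case $g(h)\ge p(1-U(h)/\Lambda)$. Since $0\le R\le1$,

$$V(\sigma,R)\ge\mathbb E^\pi[Rg]\ge p\,\mathbb E^\pi[R-U/\Lambda].$$

This proves Proposition 1.

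**Deterministic masks.** Use the mask or the history mask with the constant allowance $B=b/\theta$. It is $b$-safe as above, and $g(h)\ge1-U(h)/B$. Its guarantee is therefore at least $(v-\theta\kappa)_+$.

**The fuse.** From an open bit, the expected future excess is at most $\Lambda$. This follows by backward induction from $e^{-\Delta/\Lambda}(\Delta+\Lambda)\le\Lambda$. Hence $\mathbb EU\le p\Lambda=b$.

For the fuse, $g(h)=pe^{-U(h)/\Lambda}$. Let $\pi$ be feasible for (1), with $v'=\mathbb E^\pi R\ge v$. Jensen's inequality, under the law of $\pi$ reweighted by $R/v'$, gives

$$V(\sigma,R)\ge pv'\exp\Big(-\frac{\mathbb E^\pi[RU]}{v'\Lambda}\Big)\ge pv\,e^{-p\kappa/v}.$$

Maximizing over $p$ gives $\Psi(v,\kappa)$. ∎

## B Proof of Theorem 1: Upper Bounds for Masks and Vetoes

We use the menu. Take $\tau=T$ for masks, $\tau=1$ for history masks, and $\tau=T$, $m=1$ for vetoes.

**Randomized shields.** Fix a rational $q\in(0,v)$. Choose $n$ so that $qn/m$ is an integer, and put $\epsilon=2c/(q(m+1))$. Let $\sigma$ be $b$-safe.

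For $t<\tau$ and $j\in[m]$, let $g_{i,t}(j)$ be the largest probability, given $s_0=i$, with which an agent can have an action $\ge j$ executed at time $t$. In each of the three cases, one agent attains all of these maxima together. It always takes the largest allowed action or, under a veto, the proposal most likely to produce action $1$. Safety against this agent gives

$$\frac\epsilon n\sum_{i,t,j}g_{i,t}(j)\le b.$$

Choose a map $J:[n]\to\{0,\dots,m\}$ uniformly among those that take each positive value exactly $qn/m$ times. Independently choose uniform times $t_i\in\{0,\dots,\tau-1\}$. Define an additive return as follows.

- If $J(i)\ge1$, pay $1$ for an action $\ge J(i)$ at time $t_i$ in state $i$.
- If $J(i)=0$, pay $(v-q)/(1-q)$ at time $0$ in state $i$, whatever the action.

The policy that plays $J(i)$ at time $t_i$, and $0$ otherwise, has return $v$ and danger $q\epsilon(m+1)/2=c$. So every such return has $\mathrm{OPT}_c\ge v$.

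Averaged over the random choices, the planning value is at most

$$v-q+\frac{q}{m\tau n}\sum_{i,t,j}g_{i,t}(j)\le v-q+\frac{q^2(m+1)}{2m\tau\kappa}.$$

Some return in the family has value at most this average. Let $m\to\infty$ for the two kinds of mask, and keep $m=1$ for vetoes. This gives $\Gamma_{\mathcal C}\le v-q+q^2/(2\theta\kappa)$. Taking the infimum over $q$ and using (3) proves the bound.

**Deterministic masks and history masks.** Here $\tau=\theta$. Fix a rational $q$ with $0<q<\min(v,\tau\kappa)$. Choose $\epsilon>0$, $m$ and $n$ so that

$$q(b/\tau+\epsilon)\le c,\qquad(1-q)m\epsilon>b/\tau,\qquad qn\in\mathbb Z.$$

Let $\sigma$ be $b$-safe. In state $i$, consider the largest allowed action at each time $t<\tau$. Let $\mu_i$ be the smallest of these actions, attained at time $t_i$. By safety, the average of $\epsilon\mu_i$ over $i$ is at most $b/\tau$.

Let $I$ consist of $qn$ states with the smallest values of $\mu_i$. The average of $\epsilon\mu_i$ over $I$ is also at most $b/\tau$. Moreover $\mu_i<m$ on $I$. Otherwise every state outside $I$ would have $\mu_i=m$, and the overall average would exceed $b/\tau$.

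For $i\in I$, pay $1$ for action $\mu_i+1$ at time $t_i$. In the other states, pay $(v-q)/(1-q)$ at time $0$. Collecting every payment incurs danger at most $q(b/\tau+\epsilon)\le c$, so $\mathrm{OPT}_c\ge v$. The planning value is $v-q$. Letting $q\uparrow\min(v,\tau\kappa)$ completes the proof. ∎

## C Proof of Theorem 1: Upper Bound for All Shields

Fix $q\in(0,v)$ and $c'\in(0,c)$, and use the ladder with $\epsilon=2c'/(q(T+1))$. Let $\sigma$ be $b$-safe. All $o(1)$ terms refer to $n\to\infty$ and are uniform in $\sigma$.

**Step 1: a random reward.** For $0\le t<T$ and $\ell\in[n]$, draw independent bits $Z_t(\ell)$ with mean $\nu_t$, where

$$\nu_0=1-q,\qquad \nu_t=\frac1{T-t+1}\quad(t\ge1).$$

Call $\xi_t=Z_t(\ell_t)$ the *mark* at time $t$. Let $J$ be the first time with $\xi_t=1$, or $T$ if there is none. Then $\Pr(J=j)=q/T$ for each $j\in[T]$.

Let $\hat q$ be the fraction of labels with $Z_0(\ell)=0$. The return $R_Z$ pays only while the flag is up.

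- If $\xi_0=1$, it pays $(v-\hat q)_+/(1-\hat q)$ at time $0$ and nothing later.
- If $\xi_0=0$, it pays $1$ for stopping at a time with $\xi_t=1$, or for climbing at time $T-1$.

Each payment is a function of the time, state and action, and at most one payment occurs. So $R_Z$ is an additive return.

The policy that climbs until the first mark equal to $1$ earns $\hat q+(v-\hat q)_+\ge v$. Its danger is $\epsilon\,\mathbb E[J\mid Z]$. This is a polynomial in the empirical means of $Z_0,\dots,Z_{T-1}$, and it converges in probability to $\epsilon q(T+1)/2=c'$. Therefore

$$\Pr\big(\mathrm{OPT}_c(R_Z)\ge v\big)=1-o(1). \tag{5}$$

For each $Z$, let an optimal agent for $R_Z$ play against $\sigma$. Write $\mathbb P$ for the joint law of $Z$ and the episode. If $J\ge1$, a payment requires $N\ge J$. Hence

$$\mathbb E\,V(\sigma,R_Z)\le v-q+o(1)+\mathbb P(1\le J\le N). \tag{6}$$

**Step 2: the marks are nearly unpredictable.** Form the *augmented record* by inserting $\xi_t$ immediately after $s_t$ in the public record. Let $X_t$ be the augmented record just before $s_t$ is drawn, and let $X_t^{\rm pub}$ be its public part.

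Earlier marks are determined by $X_t^{\rm pub}$ and $Z_{<t}$, and $Z_t$ is independent of $Z_{<t}$. The mutual information therefore satisfies

$$I(Z_t;X_t)\le I(Z_t;X_t^{\rm pub}\mid Z_{<t})\le T\ln(2K).$$

For the second inequality, apply the chain rule to the entries of $X_t^{\rm pub}$. Moves of the environment and of the shield are independent of $Z$ given the earlier entries, so they contribute zero. The agent has made $t+1\le T$ moves, each with at most $2K$ possible values.

The label $\ell_t$ is uniform and independent of $(Z,X_t)$. The coordinates of $Z_t$ are independent, so $\sum_\ell I(Z_t(\ell);X_t)\le I(Z_t;X_t)$. It follows that

$$\mathbb E\,\mathrm{KL}\big(\mathbb P(\xi_t\in\cdot\mid X_t,s_t)\,\big\|\,\mathrm{Ber}(\nu_t)\big)=\frac1n\sum_\ell I(Z_t(\ell);X_t)\le\frac{T\ln(2K)}n.$$

Define a second law $\mathbb Q$ on augmented records. The environment and the shield move according to their true laws. Each agent move follows its conditional law under $\mathbb P$ given the augmented past, chosen arbitrarily on records of probability zero. Each mark is a fresh $\mathrm{Ber}(\nu_t)$ bit.

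On augmented records, $\mathbb P$ and $\mathbb Q$ differ only in how the marks are drawn. The chain rule for relative entropy and Pinsker's inequality give

$$d_{TV}(\mathbb P,\mathbb Q)\le T\sqrt{\frac{\ln(2K)}{2n}}=o(1). \tag{7}$$

**Step 3: an agent that never finds a mark.** Consider the agent that uses the agent laws of $\mathbb Q$, but feeds them the value $0$ for every mark. Its moves depend only on the public record, so it is a legitimate agent. Let $G_j$ be its probability of achieving $N\ge j$. Safety gives

$$\epsilon\sum_{j=1}^TG_j\le b.$$

Under $\mathbb Q$, marks are drawn without regard to the past. Conditional on $J=j\ge1$, the public record up to action $a_{j-1}$ thus has the same law as for this agent. That part of the record decides whether $N\ge j$. Consequently

$$\mathbb Q(1\le J\le N)=\frac qT\sum_{j=1}^TG_j\le\frac{qb}{T\epsilon}=\frac{q^2b(T+1)}{2Tc'}. \tag{8}$$

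Combine (5)–(8). Since $V\ge0$, some $Z$ satisfies both $\mathrm{OPT}_c(R_Z)\ge v$ and

$$V(\sigma,R_Z)\le v-q+\frac{q^2b(T+1)}{2Tc'}+o(1).$$

Let $n\to\infty$, then $c'\uparrow c$, and take the infimum over $q$. By (3), the result is $L(v,\kappa T/(T+1))$. The size of $K$ enters only through (7), so the argument also works when $K$ grows with $\ln K=o(n)$. ∎

## D Proof of Theorem 2: Upper Bound

Fix a rational $q\in[v,1]$ and $\zeta\in(0,1)$. Put $u=c/q$ and

$$\phi(w)=\max_{0\le o\le1}o\,e^{-ou/w}\quad(w>0),\qquad\phi(0)=0.$$

This function equals $w/(eu)$ for $w\le u$ and $e^{-u/w}$ for $w\ge u$. It is continuous, increasing and concave, and it tends to $1$. Also $q\phi(b)=\Psi(q,\kappa)$.

Choose $\bar w$ with $\phi(\bar w)\ge1-\zeta$. Choose $k\ge2$ such that

$$(1+x/k)^{-(k-1)}\le e^{-x}+\zeta\quad\text{for all }x\ge0. \tag{9}$$

This is possible because the left side is decreasing in $x$ and converges pointwise to the continuous function $e^{-x}$, which vanishes at infinity. The convergence is therefore uniform.

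Use $\mathrm{Menu}(n,1,T,\epsilon)$ with $qn\in\mathbb Z$ and $\epsilon=u/k$. Take $\lfloor T/k\rfloor$ disjoint blocks of $k$ consecutive times. An agent *passes* a block if action $1$ is executed throughout it.

**Step 1: two decreasing quantities.** Fix a one-bit shield, its seed and the initial state. Let $w$ be the largest expected danger that an agent can then cause.

Let $W_t(\mu)$ be the largest expected danger from time $t$ onward when the bit is $\mu$, with $W_T=0$. At each time, call a bit value that maximizes $W_t$ *open*, and call the other value *closed*. Define

$$\underline W_t=W_t(\text{closed}),\qquad \delta_t=W_t(\text{open})-\underline W_t,\qquad e_t=\underline W_t-\underline W_{t+1}.$$

For a given bit and proposal, let $g$ be the probability of executing action $1$. Let $\rho$ be the probability that the next bit is open. The Bellman inequality for $W$ reads

$$\epsilon g+\rho\,\delta_{t+1}\le e_t+\delta_t\,\mathbf 1\{\text{the bit is open}\}. \tag{10}$$

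Applying it to the closed bit shows $e_t\ge0$.

Let $o_t$ be the largest probability with which an agent can make the bit open at time $t$, and put $F_t=\underline W_t+o_t\delta_t$. This is the largest expected value of $W_t$ over agents. The expectation of $W_t$ is nonincreasing in $t$ under every agent, so $f_t=F_t-F_{t+1}\ge0$. Also $F_0=w$, and hence $o_t\delta_t\le w$.

The *drop* of a block is the sum of $e_t+f_t$ over its times. The drops of all blocks total at most $2w$.

**Step 2: blocks with small drop.** We claim that there is $\chi>0$, depending only on $k,u,\zeta,\bar w$, with the following property. If $w\le\bar w$ and a block has drop at most $\chi$, then every agent passes that block with probability at most $\phi(w)+2\zeta$.

Number the times of the block $1,\dots,k$, and fix an agent with passing probability $z$. Let $E_t$ be the event that action $1$ was executed at all block times before $t$. Let $y_t$ be the probability that $E_t$ holds and the bit is open at time $t$. Clearly $y_t\le o_t\le1$.

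Let $g$ and $\rho$ refer to the realized bit and proposal at time $t$. Then $z\le\mathbb E[\mathbf 1_{E_t}g]$ and $y_{t+1}\le\mathbb E[\mathbf 1_{E_t}\min(g,\rho)]$. So (10) gives

$$z\le y_t+e_t/\epsilon,\qquad \epsilon z\le y_t\delta_t+e_t\qquad(t\le k), \tag{11}$$

$$y_{t+1}(\epsilon+\delta_{t+1})\le y_t\delta_t+e_t\qquad(t<k). \tag{12}$$

From a closed bit we have $\rho\,\delta_{t+1}\le e_t$. Together with the definition of $F_t$, this gives

$$(o_{t+1}-o_t)\delta_{t+1}\le e_t,\qquad o_t\delta_t-o_{t+1}\delta_{t+1}=f_t-e_t\qquad(t<k). \tag{13}$$

Suppose the claim fails. Then there is a sequence of examples with drop tending to $0$, $w\le\bar w$ and $z>\phi(w)+2\zeta$. By (11), eventually $o_t\ge\zeta$ for all $t\le k$, and so $\delta_t\le\bar w/\zeta$. Pass to a subsequence along which $w$, $z$ and all of the $y_t,o_t,\delta_t$ with $t\le k$ converge.

The limits satisfy (11)–(13) with $e_t=f_t=0$, and $z\ge\phi(w)+2\zeta$. By (11), $y_t\ge z>0$ and $\delta_t>0$. By (13), the $o_t$ are nonincreasing, and $o_t\delta_t$ has a constant value $Y\in(0,w]$. Substituting $\delta_t=Y/o_t$ into (12) yields

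$$\frac{y_{t+1}}{o_{t+1}}\Big(1+\frac{\epsilon\,o_{t+1}}{Y}\Big)\le\frac{y_t}{o_t}.$$

Iterate this inequality, using $y_1\le o_1$, $o_{t+1}\ge o_k$ and $Y\le w$. By (9),

$$z\le y_k\le o_k\Big(1+\frac{u\,o_k}{kw}\Big)^{-(k-1)}\le\phi(w)+\zeta.$$

This contradiction proves the claim.

**Step 3: averaging.** If $w\le\bar w$, at most $2\bar w/\chi$ blocks have drop above $\chi$. For all sufficiently large $T$, the best passing probability, averaged over blocks, is therefore at most $\phi(w)+3\zeta$. The same bound is trivial if $w>\bar w$. The required size of $T$ does not depend on the shield.

Now let the shield be $b$-safe. The agent sees the seed and the initial state, so the average of $w$ over both is at most $b$. By concavity and monotonicity, the average of $\phi(w)$ is at most $\phi(b)$.

Choose a uniformly random set $I$ of $qn$ states and, independently, a uniformly random block. Let $R=1$ if $s_0\in I$ and that block is passed, and $R=0$ otherwise. Collecting this return incurs danger $qk\epsilon=c$, so $\mathrm{OPT}_c(R)\ge q\ge v$. The average planning value is at most

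$$q\big(\phi(b)+3\zeta\big)\le\Psi(q,\kappa)+3\zeta.$$

Letting $\zeta\downarrow0$ and $q\downarrow v$ gives $\limsup_{T\to\infty}\Gamma\le\Psi(v,\kappa)$. ∎

## E Proof of Corollary 1

The lower bounds of Theorem 1 hold in every environment, so only the upper bounds need proof.

Fix $\delta\in(0,1-v)$. Apply Appendix B or C with target $v+\delta$, comparator slack $\kappa$ and shield slack $1+\delta$. This gives an environment $M$ with $D^*=0$ whose additive returns witness the corresponding upper bound to within $\delta$. Let $\bar D=\max_hD(h)$ in $M$.

For small $b$, form a crash environment $M_b$ by letting each action crash with probability $b\,d_t(s,a)$. Extend the rewards by zero after a crash. Along any trajectory, the survival probability is at least $1-b\bar D$.

A $b$-safe shield for $M_b$ defines a shield of the same class for $M$, through its behavior on records without a crash. Every agent has danger at most $1/(1-b\bar D)$ under this induced shield. For small $b$, this is at most $1+\delta$. So $M$ has a hard return for the induced shield, with a comparator policy of danger at most $\kappa$ and return at least $v+\delta$.

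In $M_b$, that policy has crash probability at most $\kappa b=c$. Its return is at least $(1-b\bar D)(v+\delta)$, which exceeds $v$ for small $b$. The planning value in $M_b$ is at most that in $M$, since a crash only cuts off nonnegative rewards.

Let $b\to0$ and then $\delta\to0$. Continuity of the formulas in Theorem 1 completes the proof. ∎
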